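\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Tr}{Tr}

\title{When Does Spectral Bias Survive Feature Learning?\\ A Logarithmic Threshold in the Output Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral bias is the tendency of neural networks to fit low frequencies before high ones. It is usually explained through the neural tangent kernel, which describes training only when the output scale is large. We determine how small that scale can be before the first stage of spectral bias, the fitting of the affine part of the target, breaks down. We study population gradient flow on both layers of a wide, randomly initialized two-layer ReLU network, with inputs uniform on a sphere in $\mathbb R^d$. The scale $\alpha$ is normalized so that $\alpha=1$ is the mean-field scaling and the kernel description of this stage requires $\alpha\gg d$. We prove that the threshold is $\alpha\asymp\log d$. Above it, for an arbitrary square-integrable target with a linear component, the network fits the affine part before it produces any higher frequency. It does so exponentially faster than the kernel predicts. When $\alpha=O(\log d)$, this separation fails for every target with a non-vanishing mean and linear part. When $\alpha\le c\log d$, the bias can be reversed permanently: for an explicit target, every component of degree at least two is learned exactly, while the constant and linear components keep an error of constant size.
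\end{abstract}

\section{Introduction}

Networks trained by gradient descent tend to fit the slowly varying part of a target first \cite{rahaman,xu}, and early in training they behave much like linear predictors \cite{nakkiran}. This \emph{spectral bias} is a common explanation of why large networks generalize.

Cao, Fang, Wu, Zhou and Gu \cite{cao} proved it for two-layer ReLU networks without structural assumptions on the target. The residual decays along each eigenspace of the neural tangent kernel (NTK) \cite{jacot} at a rate set by the eigenvalue, and on the sphere the leading eigenspaces consist of low-degree harmonics. Their proof needs the network to stay close to its linearization, and they name spectral bias beyond that regime as an important open direction.

Their model has a parameter that leads out of the kernel regime, namely the coefficient $\theta$ in front of the output. Lowering $\theta$ forces the features to move \cite{lazy}. Does spectral bias end when the kernel description ends, does it hold at every scale, or does it have a threshold of its own?

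We answer this question for the first gap in the spectrum, the one between affine functions and all higher frequencies. Write $\alpha=2\theta\sqrt{md}$, where $m$ is the width. We prove three results.
\begin{enumerate}
\item For $C\log d\le\alpha\le d/\log^2d$, the affine part of the target is learned before any higher frequency appears in the network (Theorem~\ref{thm:above}). The target needs no smoothness, boundedness or low-dimensional structure. Learning takes time $O(\log(d/\alpha))$, where the NTK predicts $d/\alpha$.
\item The order $\log d$ is sharp, and not only in the worst case. For $\alpha=O(\log d)$ the separation fails for \emph{every} target whose mean and linear part are bounded away from zero (Theorem~\ref{thm:below}).
\item For $\alpha\le c\log d$ we follow the flow for all time on a class of targets that is stable under perturbation (Theorem~\ref{thm:collapse}). The class contains a target for which the final error lies entirely in the two leading eigenspaces of the NTK (Corollary~\ref{cor:reverse}).
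\end{enumerate}

\section{Related Work}

In the kernel regime, frequency-dependent rates are proved in \cite{basri,cao,bowman}. The closest predecessor of Theorem~\ref{thm:above} is by Hu, Xiao, Adlam and Pennington \cite{hu}. They show that early training in high dimension agrees with that of a linear model, by comparing the tangent kernel with its initial value. That comparison fails throughout our range of $\alpha$. The dependence of lazy and condensed behavior on scale is studied in \cite{lazy,luo}.

Outside the kernel regime, \cite{zhang} bounds from below the time needed to fit a high frequency. Descriptions of what is fitted first have relied on structure in the target. They cover sparse targets \cite{abbe}, odd or low-dimensional targets \cite{hajjar}, and single-index targets \cite{berthier}, the last partly through formal asymptotics. Infinite-width convergence theorems are conditional \cite{chizatbach,woj} or local \cite{cccf}. Their transfer to finite width for all time in \cite{glasgow} assumes that the limiting loss decays quickly. These convergence results do not determine the order in which frequencies are learned.

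Spurious minima of ReLU networks are exhibited in \cite{safran}. Building on the early alignment of neurons \cite{maennel}, Boursier and Flammarion \cite{boursier} prove that arbitrarily wide networks with small initialization converge to a spurious point on a three-point data set. This is the closest predecessor of Theorem~\ref{thm:collapse}. Their limit is the least-squares linear fit, which agrees with spectral bias. In our example the data are uniform, the scale may grow with $d$, and the affine part is what the network gets wrong.

We use several known ideas. These are the conservation law for homogeneous neurons \cite{du}, hyperbolic coordinates as in linear networks \cite{saxe}, dimension-free reference dynamics \cite{abbe,hajjar,berthier}, and the stability of a neuron against splitting \cite{split}.

\section{Preliminaries}

\subsection{Notation}
The input $x$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$. We write $\|\cdot\|$ for the $L^2$ norm in $x$, and $|\cdot|$ for the Euclidean norm of a vector or tensor. The projection onto spherical harmonics of degree $k$ is $P_k$, with $P_{\le1}=P_0+P_1$ and $P_{\ge2}=I-P_{\le1}$. Positive constants $c,C$ may change from line to line and never depend on $d$, $m$ or $\alpha$. ``With high probability'' means with probability tending to one as $d\to\infty$, uniformly over the targets, widths and scales allowed in the statement.

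\subsection{Problem Setup}
The predictor in \cite{cao} is $\theta\sqrt m\,W_2\sigma(W_1x/\sqrt d)$, where $\sigma(t)=\max\{t,0\}$. The entries of $W_1$ and $W_2$ are drawn from $N(0,2/m)$ and $N(0,1/m)$. Multiplying both layers by $(\theta\sqrt{m/d})^{1/2}$ changes gradient flow only by a rescaling of time. It gives
\[
f(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x),\qquad w_j(0)\sim N\Big(0,\frac{\alpha}{md}I\Big),\quad a_j(0)\sim N\Big(0,\frac{\alpha}{2md}\Big),\quad \alpha=2\theta\sqrt{md},
\]
with all weights independent. The mean-field scaling is $\alpha\asymp1$. He initialization with no output multiplier is $\alpha=2\sqrt d$, and the NTK scaling is $\alpha\asymp\sqrt{md}$.

For a target $y\in L^2$ we train both layers by gradient flow on $\frac12\|y-f\|^2$. With $r_t=y-f_t$, this reads
\begin{equation}\label{eq:flow}
\dot a_j=\E[r_t(x)\sigma(w_j\cdot x)],\qquad \dot w_j=a_j\E[r_t(x)\sigma'(w_j\cdot x)x].
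\end{equation}
With high probability solutions exist for all time (Appendix~\ref{app:review}). Our statements hold for every solution.

\subsection{Neural Tangent Kernel and Spectral Bias}
In these units the NTK has eigenvalues of order $\alpha$ on constants, of order $\alpha/d$ on linear functions, and $O(\alpha/d^2)$ on all other harmonics. Kernel training therefore fits $P_{\le1}y$ in time of order $d/\alpha$, before anything else has moved. The next definition states this property without reference to a kernel.

\begin{definition}
The flow has \emph{$\epsilon$-spectral bias at time $T$} if
\[
\|P_{\le1}(y-f_T)\|\le\epsilon\qquad\text{and}\qquad \sup_{t\le T}\|P_{\ge2}f_t\|\le\epsilon .
\]
\end{definition}

\section{Main Results}

We first prove that spectral bias persists far below the kernel regime, and then that it ends at $\alpha\asymp\log d$. Finally we describe what can replace it.

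\subsection{Spectral Bias Above the Threshold}

\begin{theorem}\label{thm:above}
For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $y$ be any function with $\|y\|\le1$ and $\|P_1y\|\ge\epsilon$. If
\[
C\log d\le\alpha\le d/\log^2d,\qquad d^C\le m\le\exp(\sqrt d),
\]
then with high probability the flow has $\epsilon$-spectral bias at some time $T\le C\log(d/\alpha)$.
\end{theorem}

By time $T$ the linearized network has learned a fraction $O(\alpha T/d)=o(1)$ of $P_1y$. So almost all of the linear component is learned through the change of the kernel. As in \cite{cao}, the rest of the target is arbitrary and may carry most of its norm.

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{thm:below}
For every $B\ge1$ there are $\epsilon,C>0$ with the following property. Let $y$ be any function with $\|y\|\le1$, $|\E y|\ge1/B$ and $\|P_1y\|\ge1/B$. If $1\le\alpha\le B\log d$ and $d^C\le m\le\exp(\sqrt d)$, then with high probability there is no time at which the flow has $\epsilon$-spectral bias.
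\end{theorem}

Applying the two theorems along subsequences gives a characterization.

\begin{corollary}
Let $d\to\infty$ with $1\le\alpha\le d/\log^2d$, $m\le\exp(\sqrt d)$ and $\log m/\log d\to\infty$. Let $\|y\|\le1$, with $|\E y|$ and $\|P_1y\|$ bounded away from zero. The following are equivalent:
\begin{enumerate}
\item[(i)] for each $\epsilon>0$, with high probability the flow has $\epsilon$-spectral bias at some time;
\item[(ii)] $\alpha/\log d\to\infty$, that is, $\theta\gg\log d/\sqrt{md}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The threshold comes from a race between two motions. Fitting the mean gives all ratios $a_j/|w_j|$ a common value of order $1/\alpha$. The whole layer then turns toward the linear signal in time of order $\alpha$, and this creates higher harmonics. Meanwhile the differences between neurons start at size $d^{-1/2}$ and grow exponentially. After time of order $\log d$ they supply output weights of both signs, whose linear parts add up and whose higher harmonics cancel. Spectral bias holds when the second motion finishes first.
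\end{remark}

\subsection{Reversal of Spectral Bias Below the Threshold}

Theorem~\ref{thm:below} leaves open whether the failure is small and temporary. We now show that it can be large and permanent. For unit vectors $u,u'$ write
\[
\sigma_u(x)=\sigma(u\cdot x),\qquad V(u)=\E[y\sigma_u],\qquad K(u\cdot u')=\E[\sigma_u\sigma_{u'}].
\]
The flow depends on $y$ only through $V$. A tilde denotes the extension of a function on the unit sphere that is positively homogeneous of degree one.

\begin{theorem}\label{thm:collapse}
Fix $v\in C^1[-1,1]$ such that $\varphi\mapsto v'(\cos\varphi)$ is Lipschitz, $v(0)>0$, and
\begin{equation}\label{eq:cond}
\Gamma(s):=v'(s)-v(s)\,\frac{sK'(s^2)}{K(s^2)}>0\qquad(0\le s\le1).
\end{equation}
There is a constant $C_*=C_*(v)$ with the following property. Let $1\le\alpha\le\log d/(5C_*)$, $d^{10}\le m\le\exp(\sqrt d)$ and $\delta=\exp(-C_*\alpha)$. Suppose that $V(u)=v(\e\cdot u)+W(u)$ for a unit vector $\e$, where $\nabla\widetilde W$ is bounded by $\delta$ and is $\delta$-Lipschitz on the sphere. Then with high probability all directions $w_j/|w_j|$ converge to a single critical point $u_*$ of $V$, with $|u_*-\e|=O(\delta)$, and
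\[
f_t\to2V(u_*)\,\sigma_{u_*}\quad\text{in }L^2\text{ as }t\to\infty .
\]
If $\e$ is a critical point of $V$, then $u_*=\e$.
\end{theorem}

Condition \eqref{eq:cond} says that $v(s)^2/K(s^2)$ has positive derivative. This ratio is the largest reduction in squared error available to a wide layer whose neurons have equal weights, have overlap $s$ with $\e$, and are otherwise orthogonal.

\begin{corollary}\label{cor:reverse}
There is an absolute constant $c>0$ with the following property. Let
\[
y(x)=\sigma(x_1)+\frac14\Big(x_1-\frac1{\E|x_1|}\Big).
\]
If $1\le\alpha\le c\log d$ and $d^{10}\le m\le\exp(\sqrt d)$, then with high probability $f_t\to\sigma(x_1)$. In particular,
\[
\lim_{t\to\infty}\|P_{\ge2}(y-f_t)\|=0,\qquad \lim_{t\to\infty}\|P_k(y-f_t)\|\ge\tfrac14\quad\text{for }k=0,1 .
\]
\end{corollary}

\begin{remark}
This target lies in the closed span of the neurons, so the failure is one of optimization. It also satisfies the hypotheses of Theorem~\ref{thm:above} for small $\epsilon$. At $\alpha=C\log d$ the network fits the affine part of $y$ before anything else. At $\alpha=c\log d$ it converges to a function that is correct in every component except the affine part. The two scales differ by a constant factor.
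\end{remark}

\section{Conclusion}

The preference of two-layer ReLU networks for affine functions outlasts the kernel regime by a factor of nearly $d$ in the output scale. It ends at $\alpha\asymp\log d$, and below that scale it can be reversed. Our results concern population gradient flow for networks without biases, and they treat only the first gap in the spectrum. We have not determined the thresholds for the higher gaps, the threshold for targets of mean zero, or whether the reversal persists for all time with finite samples and step sizes.

\appendix

\section{A Review of the ReLU Kernel and the Neuron Dynamics}\label{app:review}

\paragraph{The kernel.} By homogeneity, $K$ is the same as for Gaussian inputs \cite{cho}:
\[
K(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)t}{2\pi}=\sum_{k\ge0}\kappa_kt^k,\qquad K'(t)=\frac14+\frac{\arcsin t}{2\pi}.
\]
All $\kappa_k$ are nonnegative, with $\kappa_0=\frac1{2\pi}$, $\kappa_1=\frac14$ and $\kappa_2=\frac1{4\pi}$. Also $K(1)=K'(1)=\frac12$ and $K(t)-tK'(t)\ge0$. The function $K_2(t)=K(t)-\kappa_0-\kappa_1t$ satisfies $|K_2'(t)|\le|t|/4$. Put $\mu=\E\sigma_u$. Averaging $K(u\cdot u')$ over $u'$ gives $\kappa_0\le\mu^2\le\kappa_0+1/d$.

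\paragraph{The dynamics.} The flow conserves $\lambda_j^2=|w_j|^2-a_j^2$, which is positive by Lemma~\ref{lem:init} below. Write
\[
a_j=\lambda_j\sinh z_j,\quad w_j=\lambda_j\cosh(z_j)\,u_j,\quad \omega_j=u_j(0),\quad c_j=\tfrac12\lambda_j^2\sinh2z_j,\quad M=\sum_jc_j,
\]
where $|u_j|=1$. Then $f=\sum_jc_j\sigma_{u_j}$. With $\nabla_S$ the gradient on the sphere, \eqref{eq:flow} becomes
\begin{equation}\label{eq:zu}
\dot z_j=g_t(u_j),\qquad \dot u_j=\tanh(z_j)\nabla_Sg_t(u_j),\qquad g_t(u)=\E[r_t\sigma_u]=V(u)-\sum_ic_iK(u\cdot u_i).
\end{equation}
The map $u\mapsto\sigma_u$ is $C^1$ into $L^2$, and both it and its derivative have norm at most one. So the vector field is continuous, $\|r_t\|$ is non-increasing, and $|\dot z_j|\le\|r_0\|$. Hence solutions exist for all time.

\paragraph{Tensor expansion.} Let $\Phi(u)=(\sqrt{\kappa_k}\,u^{\otimes k})_{k\ge0}$. The assignment $\sigma_u\mapsto\Phi(u)$ extends to a linear isometry $\mathcal I$ on the closed span of the $\sigma_u$. We set $\mathcal I=0$ on the orthogonal complement. For $r\in L^2$, the symmetric tensors $T_k=\sqrt{\kappa_k}(\mathcal Ir)_k$ satisfy
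\begin{equation}\label{eq:tensor}
\E[r\sigma_u]=\langle\mathcal Ir,\Phi(u)\rangle=\sum_kT_k[u^{\otimes k}],\qquad \sum_k|T_k|^2\le\|r\|^2 .
\end{equation}
Square brackets denote contraction, possibly over only some of the indices. The span contains all affine functions. Checking on $r=\sigma_u$ therefore gives $T_0=\E r/(2\pi\mu)$ and $T_1=\frac12\E[rx]$. For $r=r_t$ we call these $\gamma$ and $\rho$:
\begin{equation}\label{eq:low}
\gamma=\frac{\E y}{2\pi\mu}-\frac M{2\pi},\qquad \rho=\frac12\E[yx]-\frac14\sum_jc_ju_j,\qquad \|P_1r_t\|=2|\rho| .
\end{equation}
Subtracting $\|P_{\le1}f\|^2$ from $\|f\|^2$ gives
\begin{equation}\label{eq:high}
\|P_{\ge2}f\|^2=\sum_{i,j}c_ic_jK_2(u_i\cdot u_j)-(\mu^2-\kappa_0)M^2 .
\end{equation}

\section{Proof of Main Theorems}\label{app:main}

We use two lemmas, both proved in Appendix~\ref{app:lemmas}. Put $A=\sum_j\lambda_j^2$ and $\pi_j=\lambda_j^2/A$.

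\begin{lemma}\label{lem:init}
Fix a unit vector $\e$, and let $1\le\alpha\le d$ and $d^{10}\le m\le\exp(\sqrt d)$. With high probability:
\begin{enumerate}
\item[(a)] $\|f_0\|\le1/d$, and $\alpha/(2m)\le\lambda_j^2\le2\alpha/m$ for all $j$;
\item[(b)] $|z_j(0)|$, $|\e\cdot\omega_j|$ and $|\omega_i\cdot\omega_j|$ are at most $d^{-1/5}$ for all $i\ne j$;
\item[(c)] $\sum\pi_jz_j(0)^2\asymp1/d$, and each of $\sum\pi_jz_j(0)$, $\sum\pi_j\omega_j$, $\sum\pi_jz_j(0)\omega_j$ and $\sum\pi_j\omega_j\omega_j^\top-I/d$ has norm at most $d^{-3}$.
\end{enumerate}
\end{lemma}

If $\|y\|\le1$, it follows that $\|r_t\|\le2$ for all $t$. Then $M$, $\gamma$ and $\rho$ are bounded by absolute constants.

The second lemma is the reason that no structure is needed in the target. Whatever the residual does, almost all neurons obey one smooth system until they have moved a small constant distance. For a set $J$ of neurons, $\av$ denotes the average over $J$ with weights proportional to $\lambda_j^2$. Let $\psi(\xi)=\xi/\sqrt{1+|\xi|^2}$.

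\begin{lemma}\label{lem:reduced}
For every $H\ge1$ there is $C_H\ge10$ with the following property. Let $\|y\|\le1$, $1\le\alpha\le d$ and $d^{C_H}\le m\le\exp(\sqrt d)$, and put $\delta=C_H\sqrt{\log d/d}$. With high probability, every solution has a set $J\subset\{1,\dots,m\}$ such that:
\begin{enumerate}
\item[(a)] $\sum_{j\notin J}\lambda_j^2\cosh2z_j(t)\le d^{-4}$ for $t\le H\log d$. Moreover $|z_j(0)|\le\delta$ on $J$, and $|\omega_i\cdot\omega_j|\le\delta$ for all but $d^{-4}m^2$ pairs.
\item[(b)] Fix a sufficiently small $h>0$. As long as $t\le H\log d$ and $\int_0^t\max_J|\tanh z_j|\le h$, we can write $u_j=b_j(\omega_j+\xi_j)$ for $j\in J$, with $\xi_j(0)=0$ and
\begin{equation}\label{eq:reduced}
\dot z_j=\cG_t(\xi_j)+\rho\cdot\omega_j+O(h\delta_j),\qquad \dot\xi_j=\tanh(z_j)\big(\cN_t(\xi_j)+O(\delta_j)\big).
\end{equation}
For $i,j\in J$ we have $|\xi_j|+|b_j-1|\le Ch$, $|\omega_i\cdot\xi_j|\le C\delta$ and $b_j\xi_j=\psi(\xi_j)+O(h\delta_j)$.
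\end{enumerate}
The numbers $\delta_j(t)$ satisfy $|\rho\cdot\omega_j|\le\delta_j\le C\delta$ and $\av(\delta_j^2)\le C/d$. On $|\xi|\le\frac12$, the functions $\cG_t,\cN_t$ and their first two derivatives are bounded by $C$, and
\[
\cG_t(0)=\gamma+O(d^{-1/2}),\qquad\nabla\cG_t(0)=\cN_t(0)=\rho.
\]
All constants other than $C_H$ are absolute.
\end{lemma}

By (a), the neurons outside $J$ contribute $O(d^{-4})$ to $f$, to $\dot M$ and to the sums in Lemma~\ref{lem:init}(c). In the next two proofs we absorb them into the error terms, and we define $A\asymp\alpha$ and $\pi_j$ using $J$ only. We also write $\frac12\E[yx]=\beta_0\e$, where $|\e|=1$ and $\beta_0=\|P_1y\|/2$.

\subsection{Proof of Theorem~\ref{thm:above}}

We linearize \eqref{eq:reduced} around the average neuron and compute the network from the linearized motion. The constants $c,C$ depend only on $\epsilon$. We choose a large $C_1$, then a small $h$, and finally a large lower bound for $\alpha/\log d$.

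Let $\beta=\e\cdot\rho$, $\rho^\perp=\rho-\beta\e$ and $\beta_*=\epsilon/4\le\beta_0/2$. Apply Lemma~\ref{lem:reduced} with $H=2/\beta_*$, and set
\[
\bar z=\av z_j,\quad\bar\xi=\av\xi_j,\quad \zeta_j=z_j-\bar z,\quad\Delta_j=\xi_j-\bar\xi,\quad N_1=\nabla\cG_t(\bar\xi),\quad N_2=\cN_t(\bar\xi).
\]
Consider the linear system
\begin{equation}\label{eq:linear}
\dot\zeta=N_1(t)\cdot\Delta,\qquad\dot\Delta=\zeta N_2(t).
\end{equation}
Let $U(t,s)$ be the value of $\zeta(t)$ when the system starts from $(1,0)$ at time $s$. Put $\Lambda(t)=U(t,0)$ and $R=\Lambda/\sqrt d$. Let $T$ be the first time at which either $\beta=\beta_*$ or one of the following fails:
\begin{equation}\label{eq:boot}
t<H\log d,\quad \max_J|z_j|+\int_0^t\max_J|z_j|<h,\quad \alpha\av(\zeta_j^2)<\frac1h,\quad |\rho^\perp|<\frac{\beta_*}4,\quad \alpha R^2<C_1 .
\end{equation}
These inequalities hold at $t=0$, where $\beta=\beta_0+o(1)$. We work on $[0,T]$ and show that they still hold at $T$.

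\paragraph{Step 1: the linear system.} We have $N_1,N_2=\rho+O(h)$. So the vectors $\rho,N_1,N_2$ are bounded and have $\e$-component at least $\beta_*/2$. Any two of them, taken at any two times, have inner product at least $\beta_*^2/4$. The equation
\[
\partial_tU(t,s)=\int_s^tN_1(t)\cdot N_2(s')\,U(s',s)\,ds'
\]
thus has a positive kernel, and comparison gives
\[
\cosh\big(\beta_*(t-s)/2\big)\le U(t,s)\le\Lambda(t)/\Lambda(s).
\]
Consequently
\begin{equation}\label{eq:growth}
\int_0^t\Lambda\le C\Lambda(t),\qquad\int_s^T\frac1\Lambda\le\frac C{\Lambda(s)},\qquad0\le\dot\Lambda\le C\Lambda .
\end{equation}
The solution that starts from $(0,\Delta_0)$ at time $s$ has $\zeta(t)=\int_s^tU(t,s')N_1(s')\cdot\Delta_0\,ds'$. By \eqref{eq:growth}, the full propagator of \eqref{eq:linear} from $s$ to $t$ therefore has norm at most $C\Lambda(t)/\Lambda(s)$. Since $\Lambda^2\le C_1d/\alpha\le d$, we also get $T<H\log d$ and $T\le C\log(C_1d/\alpha)$.

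\paragraph{Step 2: comparison with the linear system.} We have $M=\frac A2\av(\sinh2z_j)+o(1)=O(1)$ and
\[
\big|\tfrac12\av(\sinh2z_j)-\bar z\big|\le h\av(z_j^2)\le h^2|\bar z|+1/\alpha.
\]
Hence $|\bar z|\le C/\alpha$.

Let $D_j=|\zeta_j|+|\Delta_j|$. We measure families indexed by $J$ in the maximum norm $\|\cdot\|_\infty$ and in the root mean square norm $\|\cdot\|_{\av}$. Write $\|\cdot\|_\bullet$ for either one, with $\delta_\bullet=\delta$ for the first and $\delta_\bullet=d^{-1/2}$ for the second. Expand \eqref{eq:reduced} around $(\bar z,\bar\xi)$ and subtract the average. This gives
\[
\dot\zeta_j=N_1\cdot\Delta_j+\rho\cdot\omega_j+E_j,\qquad\dot\Delta_j=\zeta_jN_2+E_j',
\]
where
\[
\|E\|_\bullet+\|E'\|_\bullet\le C(\alpha^{-1}+\|D\|_\infty)\|D\|_\bullet+Ch\delta_\bullet .
\]
By Duhamel's formula and Step 1, there is a constant $C_2=C_2(\epsilon)$ with
\[
\frac{\|D(t)\|_\bullet}{\Lambda(t)}\le C_2\delta_\bullet+C_2\int_0^t(\alpha^{-1}+\|D\|_\infty)\frac{\|D\|_\bullet}\Lambda\,ds .
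\]
As long as $\|D\|_\infty\le3C_2\delta\Lambda$, the lower bound on $\alpha/\log d$ gives
\begin{equation}\label{eq:key}
\int_0^t(\alpha^{-1}+\|D\|_\infty)\,ds\le\frac{H\log d}\alpha+C\delta\Lambda(t)\le C\sqrt{\frac{C_1\log d}\alpha}\le h^2 .
\end{equation}
Gr\"onwall's inequality then yields $\|D\|_\bullet\le2C_2\delta_\bullet\Lambda$. By continuity, this bound and \eqref{eq:key} hold on all of $[0,T]$. It follows that
\begin{equation}\label{eq:sizes}
\|D\|_{\av}\le CR,\qquad \max_J(|z_j|+|\xi_j|)+\int_0^t\max_J|z_j|\le C\sqrt{C_1\log d/\alpha}.
\end{equation}
So the second and third inequalities in \eqref{eq:boot} hold at $T$.

Let $(\zeta_j^0,\Delta_j^0)$ solve the same equations with $E=E'=0$, starting from $(z_j(0),0)$. Explicitly,
\[
\zeta_j^0(t)=\Lambda(t)z_j(0)+\nu(t)\cdot\omega_j,\qquad\nu(t)=\int_0^tU(t,s)\rho(s)\,ds,\qquad\Delta_j^0(t)=\int_0^t\zeta_j^0N_2\,ds .
\]
Duhamel's formula and \eqref{eq:key} give $\|\zeta-\zeta^0\|_{\av}+\|\Delta-\Delta^0\|_{\av}\le ChR$.

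\paragraph{Step 3: the linear component.} Put $p_j=b_j\xi_j$, $\bar p=\psi(\bar\xi)$ and $s_j=\frac12\sinh2z_j$. Then
\[
\sum_Jc_ju_j=A\av(s_jb_j\omega_j)+A\av\big(s_j(p_j-\bar p)\big)+(M+o(1))\bar p .
\]
In the norm $\|\cdot\|_{\av}$, both $s_j$ and $s_jb_j$ are within $C(hR+1/\alpha)$ of $\zeta_j^0$, and $p_j-\bar p$ is within $ChR$ of $\Delta_j^0$. Since $\av(\omega_j\omega_j^\top)\preceq2I/d$, every scalar family $\phi$ satisfies $|\av(\phi_j\omega_j)|\le Cd^{-1/2}\|\phi\|_{\av}\le CR\|\phi\|_{\av}$. Using $\alpha R^2\le C_1$ and $R=o(1)$, we obtain
\[
\sum_jc_ju_j=A\av\big(\zeta_j^0(\omega_j+\Delta_j^0)\big)+O(C_1h).
\]
We have $|\nu|\le C\Lambda$ and $\nu(t)\cdot\nu(s)\ge0$. So Lemma~\ref{lem:init}(c) gives
\[
\av(\zeta_j^0\omega_j)=\nu/d+O(\Lambda d^{-3}),\qquad S(t,s):=\av\big(\zeta_j^0(t)\zeta_j^0(s)\big)\asymp\Lambda(t)\Lambda(s)/d .
\]
Substituting into \eqref{eq:low},
\begin{equation}\label{eq:volterra}
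\rho(t)=\beta_0\e-\frac A{4d}\int_0^tU(t,s)\rho(s)\,ds-\frac A4\int_0^tS(t,s)N_2(s)\,ds+O(C_1h).
\end{equation}

For $t\le1$ we have $\alpha R^2=o(1)$, and hence $\beta=\beta_0+O(C_1h)>\beta_*$. For $t\ge1$, \eqref{eq:growth} gives $\int_0^t\Lambda\ge c\Lambda(t)$. The $\e$-component of \eqref{eq:volterra} then gives
\[
0<\beta\le\beta_0-c\alpha R^2+O(C_1h).
\]
When $C_1h$ is small, this bounds $\alpha R^2$ by a constant that does not depend on $C_1$. We fix $C_1\ge1$ larger than that constant, so the last inequality in \eqref{eq:boot} holds at $T$. From now on $C_1$ is absorbed into $C$.

Let $Z(t)=\int_0^t\Lambda|\rho^\perp|$. The component of \eqref{eq:volterra} orthogonal to $\e$ gives $|\rho^\perp|\le C(\alpha/d)\Lambda Z+Ch$. Thus $\dot Z\le C\alpha R^2Z+Ch\Lambda$. By \eqref{eq:growth} we have $\int_0^T\alpha R^2\le C$, so $Z\le Ch\Lambda$ and $|\rho^\perp|\le Ch$.

All of \eqref{eq:boot} therefore holds at $T$. Hence $\beta(T)=\beta_*$, $T\ge1$, and $\|P_1r_T\|\le\epsilon/2+Ch$.

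\paragraph{Step 4: the other components.} On $J$ we have $\dot z_j=\gamma+O(h)$. So \eqref{eq:low} gives
\[
\dot\gamma=-\frac A{2\pi}\av(\cosh2z_j)\,\big(\gamma+O(h)\big).
\]
It follows that $|\gamma(T)|\le Ch+Ce^{-c\alpha}$, and thus $\|P_0r_T\|\le Ch$.

For the higher frequencies let $t\le T$. By \eqref{eq:sizes}, $(\sum|c_j|)^2\le C\alpha$ and $|p_j|^2\le C\log d/\alpha$. Apart from the exceptional pairs in Lemma~\ref{lem:reduced}(a), we have $u_i\cdot u_j=p_i\cdot p_j+O(\delta)$. Replacing $u_i\cdot u_j$ by $p_i\cdot p_j$ in \eqref{eq:high} therefore costs at most
\[
C\alpha\delta(\delta+\log d/\alpha)+C\alpha^2d^{-4}=o(1),
\]
where we used $\alpha\le d/\log^2d$. The map $\Phi_2(p)=(\sqrt{\kappa_k}\,p^{\otimes k})_{k\ge2}$ vanishes at $0$ and is $O(h)$-Lipschitz on $|p|\le Ch$. Hence
\[
\|P_{\ge2}f_t\|\le\Big|\sum_Jc_j\Phi_2(p_j)\Big|+o(1)\le|M||\Phi_2(\bar p)|+Ch\,\alpha\|z\|_{\av}\|p-\bar p\|_{\av}+o(1)\le Ch .
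\]
Choosing $h$ so that these $O(h)$ errors are at most $\epsilon/4$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:below}}

Here constants depend only on $B$. The symmetry $(y,a)\mapsto(-y,-a)$ lets us assume that $\E y\ge1/B$. Apply Lemma~\ref{lem:reduced} with $H=1$. We choose a large $C_3$ and then a small $h$. Let $t_1$ be the first time at which $\int_0^t\max_J|\tanh z_j|=h$, or the time $1+C_3h\alpha$ if that comes earlier.

By \eqref{eq:reduced} and Gr\"onwall's inequality, for $t\le t_1$ and $i,j\in J$,
\[
|z_i-z_j|+|\xi_i-\xi_j|\le C\delta e^{Ct}\le d^{-1/4},
\]
because $t_1\le1+C_3hB\log d$ and $h$ is small. Relabel so that $1\in J$, and put $\bar M=\frac A2\sinh2z_1$. Then $\sum_J|c_j-\pi_j\bar M|\le C(\alpha+|\bar M|)d^{-1/4}$. Since $M$ is bounded, this sum is $o(1)$ and $\bar M=M+o(1)$. With Lemma~\ref{lem:init}(c) we get $\sum c_ju_j=O(h)$. So on $[0,t_1]$,
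\[
\rho=\beta_0\e+O(h),\qquad\dot z_1=\frac{\E y}{2\pi\mu}-\frac{\bar M}{2\pi}+O(h),\qquad\e\cdot\dot\xi_1=\tanh(z_1)\big(\beta_0+O(h)\big).
\]

The second equation gives $\dot z_1\ge c$ whenever $z_1\le c/\alpha$. Hence $z_1(t)\ge c\min\{t,1/\alpha\}-\delta$. For large $C_3$, the integral in the definition of $t_1$ therefore reaches $h$ before time $1+C_3h\alpha$. In particular $t_1\ge h$, so $\bar M(t_1)\ge ch$.

Moreover $\int_0^{t_1}|\tanh z_1|=h-o(1)$, and the negative part of $\tanh z_1$ contributes $o(1)$. The third equation then gives $\e\cdot\xi_1(t_1)\ge ch$. Thus $\e\cdot u_j(t_1)\ge ch$ for all $j\in J$. Every power in $K_2$ contributes a nonnegative amount to the sum in \eqref{eq:high}. Keeping only the square,
\[
\|P_{\ge2}f_{t_1}\|^2\ge\kappa_2\Big(\sum_jc_j(\e\cdot u_j)^2\Big)^2-\frac Cd\ge ch^6 .
\]
On the other hand, $\|P_1r_t\|=2|\rho|\ge1/(2B)$ for all $t\le t_1$. For small $\epsilon$, the latter bound rules out $\epsilon$-spectral bias at times up to $t_1$, and the former rules it out afterwards. \qed

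\subsection{Proof of Theorem~\ref{thm:collapse}}

The neurons first travel together to a neighborhood of $\e$, and are then trapped there. In this proof all $m$ neurons are used, and $\delta=\exp(-C_*\alpha)\ge d^{-1/5}$. Constants depend only on $v$. We choose a small $\eta$ and then a large $C_*$.

By \eqref{eq:cond}, $v(s)/\sqrt{K(s^2)}$ is increasing. So $M_*(s)=v(s)/K(s^2)$ is positive on $[0,1]$. Define a reference path, driven by the actual $M(t)$, by $z(0)=s(0)=0$ and
\[
\dot z=K(s^2)\big(M_*(s)-M\big),\qquad\dot s=\tanh(z)(1-s^2)Y,\qquad Y=v'(s)-MsK'(s^2).
\]
Let $\hat\omega_j$ be the normalized projection of $\omega_j$ onto $\e^\perp$. Put $b=\sqrt{1-s^2}$ and $\bar u_j=s\e+b\hat\omega_j$, so that $\dot{\bar u}_j=\tanh(z)Y(\e-s\bar u_j)$. Finally let
\[
\bar M=\tfrac A2\sinh2z,\qquad E=\max_j\big(|z_j-z|+|u_j-\bar u_j|\big).
\]
Lemma~\ref{lem:init} gives $E(0)\le C\delta$. In Steps 1 and 2 we work up to the first time at which $E=\eta/\alpha$. Until then,
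\begin{equation}\label{eq:mass}
\sum_j|c_j-\pi_j\bar M|\le C(\alpha+|\bar M|)E\le C\eta(1+|\bar M|).
\end{equation}

\paragraph{Step 1: the reference path.} Let
\[
\bar Y=v'(s)-\bar MsK'(s^2)=\Gamma(s)-sK'(s^2)\big(\bar M-M_*(s)\big).
\]
Fix a small constant $y_0\le\frac14\min\Gamma$, and take $\eta$ small compared with $y_0$. We claim that the conditions
\[
s\ge0,\qquad0\le\bar M\le2\max_{[0,1]}M_*,\qquad\bar Y\ge y_0
\]
persist. They hold initially. By \eqref{eq:mass}, $\dot z$ points inward at both limits for $\bar M$. Also $Y\ge y_0/2$, so $s$ increases.

It remains to check that $\bar Y$ increases whenever $\bar Y\in[y_0,2y_0]$. In that case $sK'(s^2)(\bar M-M_*)\ge\frac12\min\Gamma$. Both factors are bounded above, so both are at least $c$. Hence $\dot{\bar M}\le-c$, and the change of $\bar M$ contributes at least $c$ to $\dot{\bar Y}$, with $c$ independent of $y_0$. The change of $s$ contributes $O(y_0)$, because $v'(s)$ and $K'(s^2)$ have local Lipschitz constants $O(1/b)$ while $\dot s=O(b^2y_0)$. This proves the claim.

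When $\bar M\le\frac12\min M_*$ we have $\dot z\ge c$. Hence $c\min\{t,1/\alpha\}\le z\le C/\alpha$. For $t\ge1$ it follows that $\dot s\ge(c/\alpha)(1-s^2)$. Therefore $b(t)\le Ce^{-ct/\alpha}$.

\paragraph{Step 2: all neurons follow it.} We now have $|c_j|\le C\pi_j\le C\delta$. The identity $1-u\cdot u'=|u-u'|^2/2$ gives, for $i\ne j$,
\[
|\e\cdot u_j-s|+|u_i\cdot u_j-s^2|\le C(b+E)E+C\delta.
\]
By \eqref{eq:zu}, the same bound holds for $|\dot z_j-\dot z|$.

The map $F(u,u')=K'(u\cdot u')(u'-(u\cdot u')u)$ is Lipschitz and satisfies $|F|\le|u-u'|/2$. Since $\nabla_Sg_t(u)=\nabla_SV(u)-\sum_ic_iF(u,u_i)$, we get $|\nabla_Sg_t(u_j)|\le C(b+E+\delta)$. For $i\ne j$, moving $\hat\omega_i$ by $O(\delta)$ within $\e^\perp$ makes it orthogonal to $\hat\omega_j$. Therefore
\[
F(\bar u_j,\bar u_i)=K'(s^2)\big(s(\e-s\bar u_j)+b\hat\omega_i\big)+O(\delta).
\]
By \eqref{eq:mass} and Lemma~\ref{lem:init}, $|\sum_ic_i\hat\omega_i|\le C(\delta+\alpha E)$. Hence
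\[
\nabla_Sg_t(u_j)=Y(\e-s\bar u_j)+O(E+\delta+\alpha bE).
\]
Using $|\tanh z_j-\tanh z|\le E$ and $\tanh z\le C/\alpha$, we arrive at
\[
E(t)\le C\delta(1+t)+C\int_0^t(b+1/\alpha)E\,dt' .
\]

Take $T=C_\eta\alpha\log(2\alpha)$, with $C_\eta$ so large that the bound in Step 1 gives $b(T)\le\eta/\alpha$. Up to time $T$, the integral of $b+1/\alpha$ is $O_\eta(\alpha)$. Gr\"onwall's inequality gives $E\le\delta\exp(O_\eta(\alpha))$, which is less than $\eta/\alpha$ for large $C_*$. So the estimates hold on all of $[0,T]$.

\paragraph{Step 3: trapping.} Since $\Gamma(1)=v'(1)-v(1)>0$, we have $v'\ge c$ near $1$. The maximum of $V$ on a small fixed cap around $\e$ is therefore attained at an interior critical point $u_*$, and $|u_*-\e|\le C\delta$. If $\e$ is critical we take $u_*=\e$ instead. Let
\[
\varphi=\max_j|u_j-u_*|,\qquad\Omega=\max_{i,j}|z_i-z_j|.
\]
At time $T$ we have $\varphi\le C\eta/\alpha$, $\Omega\le2\eta/\alpha$ and $z_j\asymp1/\alpha$. We continue as long as $\varphi\le\sqrt\eta$ and $\Omega\le\sqrt\eta/\alpha$.

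With $M_1=\frac A2\sinh2z_1$, equation \eqref{eq:zu} gives
\begin{equation}\label{eq:trapz}
\dot z_j=V(u_*)-M/2+O\big((1+|M_1|)\varphi^2\big),\qquad M=M_1+O\big(\sqrt\eta(1+|M_1|)\big).
\end{equation}
Thus $M_1$ stays between two positive constants that do not depend on $\eta$. Consequently $z_j\asymp1/\alpha$ and $c_j\asymp\pi_j$ for all $j$. In particular, all output weights remain positive.

Let $\Pi$ be the projection onto $u_*^\perp$, and put $p_j=\Pi w_j/\lambda_j=\cosh(z_j)\Pi u_j$. Writing $t_{ij}=u_i\cdot u_j$, equation \eqref{eq:flow} gives
\begin{equation}\label{eq:trapp}
\dot p_j=\sinh(z_j)\Big(\Pi\nabla\widetilde V(u_j)-\sum_ic_iK'(t_{ij})\Pi u_i-\sum_ic_i\big(K(t_{ij})-t_{ij}K'(t_{ij})\big)\Pi u_j\Big).
\end{equation}
For $u$ near $u_*$ and $s=\e\cdot u$, we have $\nabla\widetilde V(u)=v'(s)\e+(v(s)-sv'(s))u+\nabla\widetilde W(u)$. Subtract $\Pi\nabla\widetilde V(u_*)=0$ from its projection and use $|\Pi\e|\le C\delta$. This gives
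\[
\Pi\nabla\widetilde V(u)=\big(v(s)-sv'(s)\big)\Pi u+O(\delta|\Pi u|).
\]
Hence $\Pi u\cdot\Pi\nabla\widetilde V(u)\le-c|\Pi u|^2$.

Let $\mathcal P^2=\sum_j\pi_j|p_j|^2$. The second term of \eqref{eq:trapp} contributes
\[
-\frac2A\sum_{i,j}c_ic_jK'(t_{ij})\,\Pi u_i\cdot\Pi u_j
\]
to the derivative of $\mathcal P^2$. This is nonpositive, because the matrix $(K'(t_{ij}))$ is positive semidefinite. The third term also contributes a nonpositive amount. Therefore, almost everywhere,
\[
\frac d{dt}\mathcal P^2\le-\frac c\alpha\mathcal P^2,\qquad\frac d{dt}|p_j|\le-\frac c\alpha|p_j|+\frac C\alpha\mathcal P .
\]
It follows that $\varphi(t)\le C(\eta/\alpha)e^{-c(t-T)/\alpha}$. By \eqref{eq:trapz}, $\Omega\le2\eta/\alpha+C\int_T^t\varphi^2\le C\eta/\alpha$. For small $\eta$ these bounds improve the two assumed ones, so they hold for all $t\ge T$. Thus $u_j\to u_*$ for every $j$. Finally,
\[
\dot M=\Big(\sum_j\lambda_j^2\cosh2z_j\Big)\big(V(u_*)-M/2+O(\varphi^2)\big),
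\]
and the first factor is at least $A$. Hence $M\to2V(u_*)$. \qed

\subsection{Proof of Corollary~\ref{cor:reverse}}

We have $\E[x_1\sigma_u]=u_1/2$ and $\E\sigma_u=\E|x_1|/2$. So $V(u)=v(u_1)$ with $v(s)=K(s)-(1-s)/8$. This function has the required regularity, and $v(0)=\frac1{2\pi}-\frac18>0$.

The ratio $tK'(t)/K(t)$ is the mean of $k$ under weights proportional to $\kappa_kt^k$, so it increases with $t$. Comparing $t=s$ with $t=s^2$ gives $K'(s)\ge K(s)\,sK'(s^2)/K(s^2)$. Since $v\le K$ and $v'=K'+\frac18$, we get $\Gamma\ge\frac18$.

Theorem~\ref{thm:collapse} with $W=0$ now gives $f_t\to2v(1)\sigma(x_1)=\sigma(x_1)$. The limiting residual is $\frac14(x_1-1/\E|x_1|)$, and $\E|x_1|\le1$. \qed

\section{Proof of Lemmas in Appendix B}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:init}}

The bounds on single neurons and on pairs follow from chi-square tail bounds, the inequality $\Pr(|\e\cdot\omega|>t)\le2e^{-dt^2/2}$, and a union bound over at most $\exp(2\sqrt d)$ pairs. Since $z_j(0)=\operatorname{artanh}(a_j/|w_j|)$, the law of large numbers gives $\sum\pi_jz_j(0)^2\asymp1/d$.

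Condition on all $|a_j|$ and $|w_j|$. The signs and directions are then independent and uniform, and $\pi_j\le4/m$. So each of the other four quantities in (c) has mean squared norm at most $C/m$. Finally, $\|f_0\|^2$ has mean $\alpha^2/(4md)$. Markov's inequality gives the remaining claims. \qed

\subsection{Proof of Lemma~\ref{lem:reduced}}

We use two standard facts.
\begin{itemize}
\item \emph{Hypercontractivity} \cite{janson}. A polynomial $P$ of degree $k$ in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)^{k/2}\|P\|_{L^2}$ for $p\ge2$. Minkowski's inequality extends this to vector-valued polynomials. Polar coordinates extend it to homogeneous polynomials on the sphere.
\item \emph{The VC inequality} \cite{vershynin}. For a class of sets of VC dimension $n$ and $m$ independent samples, the largest difference between empirical and true measure has mean at most $C\sqrt{n/m}$.
\end{itemize}
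Sets defined by one polynomial inequality of degree at most six in $\mathbb R^d$ have VC dimension $O(d^6)$. So with high probability, for all such sets at once, the fraction of the $\omega_j$ in the set is within $d^4/\sqrt m$ of its measure. We work on this event and on that of Lemma~\ref{lem:init}. Let $N=8H+12$, and take $C_H\ge2N+8$ large. The claim about pairs in (a) follows by applying this event to the sets $\{\omega:(\omega_i\cdot\omega)^2>\delta^2\}$.

\paragraph{Step 1: a fixed residual.} Let $\|r\|\le2$, with tensors $T_k$ as in \eqref{eq:tensor}, and let $g(u)=\E[r\sigma_u]$. Put $L=\lceil20\log_2d\rceil$, and define $G(w)=\sum_{k\le L}T_k[w^{\otimes k}]$ on $\mathbb R^d$.

Call a unit vector \emph{rough} if $|g-G|$ or $|\nabla_S(g-G)|$ exceeds $1/d$ there. Suppose that $u^1,\dots,u^n$ are rough and that $|u^l\cdot u^{l'}|\le\frac12$ for $l\ne l'$. For each $l$ there is a vector $\phi_l$ with $|\phi_l|\le1$ and $\langle\mathcal Ir,\phi_l\rangle>1/d$. Up to sign, it is the part of degree above $L$ either of $\Phi(u^l)$ or of a unit tangential derivative of $\Phi$ at $u^l$. For $l\ne l'$,
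\[
|\langle\phi_l,\phi_{l'}\rangle|\le\sum_{k>L}k^22^{2-k}\le d^{-10}.
\]
Hence $n/d\le2|\sum_l\phi_l|\le2\sqrt{n+n^2d^{-10}}$, which forces $n\le Cd^2$. Fix a maximal such family. If a unit vector $\omega$ has $|\omega\cdot u^l|\le\frac14$ for all $l$, then no point within distance $\frac14$ of $\omega$ is rough.

Next define
\[
q_1(\omega)^2=\sum_{k\ge1}|T_k[\omega]|^2,\qquad q_2(\omega)^2=\sum_{k\ge2}\big|T_k[\omega^{\otimes2}-|\omega|^2I/d]\big|^2,\qquad q_3(\omega)^2=\sum_{k\ge3}|T_k[\omega^{\otimes3}]|^2 .
\]
We have $|T_k[I]|\le\sqrt d\,|T_k|$. So for uniform $\omega$, Wick's formula bounds the means of these three quantities by $4/d$, $C/d^2$ and $C/d^2$.

Call $\omega$ \emph{typical for $r$} if $q_1\le\delta/2$, if $q_2,q_3\le d^{-0.9}/2$, and if $|\omega\cdot u^l|\le\frac14$ for all $l$. These are at most $Cd^2$ polynomial inequalities of degree at most six. By hypercontractivity with $p=N\log d$, each fails with probability at most $d^{-N}$. So, simultaneously for all $r$, the fraction of the $\omega_j$ that are not typical is at most $Cd^{2-N}$. This uniformity allows $r$ to depend on the initialization.

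\paragraph{Step 2: the set $J$.} Since $|\dot z_j|\le2$, for $t\le H\log d$ we have $\cosh2z_j\le Cd^{4H}$ and
\[
\|\dot r_t\|\le C\sum_j\lambda_j^2\cosh2z_j\le Cd^{4H+1}.
\]
On a uniform grid of $\lceil d^{4H+4}\rceil$ times, every $r_t$ is therefore within $d^{-2}$ of its value at a grid time. Let $J$ consist of those $j$ for which $|z_j(0)|\le\delta$ and $\omega_j$ is typical at every grid time. By Markov's inequality, the first condition excludes a fraction at most $d^{1-N}$ with high probability. Hence
\[
\sum_{j\notin J}\lambda_j^2\cosh2z_j\le Cd^{4H+1}\cdot d^{4H+6-N}\le d^{-4},
\]
which proves (a).

The quantities $q_1,q_2,q_3$, $g-G$ and $\nabla_S(g-G)$ are $O(1)$-Lipschitz in $r$. So for all $j\in J$ and $t\le H\log d$ we have $q_1(\omega_j)\le\delta$ and $q_2(\omega_j),q_3(\omega_j)\le d^{-0.9}$. Likewise, $g_t-G_t$ and its gradient are $O(1/d)$ within distance $\frac14$ of $\omega_j$. Put $Q_j(t)=q_1(\omega_j)+d^{-1/2}$. Since $q_1^2$ is a nonnegative quadratic form of trace at most $4$, Lemma~\ref{lem:init}(c) gives $\av(Q_j^2)\le C/d$.

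\paragraph{Step 3: the equations.} Let $n_j=\nabla G_t(u_j)+\nabla_S(g_t-G_t)(u_j)$, whose tangential part is $\nabla_Sg_t(u_j)$. Define
\[
b_j=\exp\Big(-\int_0^t\tanh(z_j)\,n_j\cdot u_j\Big),\qquad\xi_j=u_j/b_j-\omega_j .
\]
Then $\dot\xi_j=\tanh(z_j)n_j/b_j$ and $b_j=1/|\omega_j+\xi_j|$.

Suppose that $|\xi_j|\le10^{-3}$, and drop the index $j$. With $p=b\xi$, expand $G_t(b\omega+p)$ and its gradient by the binomial formula, and group the terms by the number of factors $\omega$.
\begin{itemize}
\item Terms with no factor give $G_t(p)$ and $\nabla G_t(p)$.
\item Terms with one factor give $\rho\cdot\omega+O(|\xi|q_1)$ in the value and $O(q_1)$ in the gradient.
\item Terms with two factors give $\Tr T_2/d+O(q_2+|\xi|d^{-1/2})$ in the value and $O(q_2+d^{-1/2})$ in the gradient.
\item Terms with at least three factors total at most $q_3L^2(1+3\cdot10^{-3})^L\le d^{-3/4}$ in both.
\end{itemize}
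Consequently
\begin{equation}\label{eq:expand}
g_t(u_j)=G_t(p_j)+\frac{\Tr T_2}d+\rho\cdot\omega_j+O(|\xi_j|Q_j+d^{-3/4}),\qquad n_j=\nabla G_t(p_j)+O(Q_j).
\end{equation}

By \eqref{eq:tensor}, $G_t$ and its first three derivatives are bounded on the ball of radius $\frac12$. Hence $|\dot\xi_j|\le C|\tanh z_j|$. For small $h$, a continuity argument gives $|\xi_j|\le Ch<10^{-3}$ throughout the interval in (b).

For $i\in J$ we have $|\omega_i\cdot\nabla G_t(p_j)|\le Cq_1(\omega_i)$. So
\[
|\omega_i\cdot\xi_j|\le C\int_0^t|\tanh z_j|(Q_i+Q_j)\le C\delta.
\]
Define
\[
\delta_j(t)=Q_j(t)+\frac1h\int_0^t\max_{i\in J}|\tanh z_i(s)|\,Q_j(s)\,ds .
\]
Then $|\rho\cdot\omega_j|\le\delta_j\le C\delta$, and Minkowski's inequality gives $\av(\delta_j^2)\le C/d$. Also $|\omega_j\cdot\xi_j|\le Ch\delta_j$. Therefore $b_j=(1+|\xi_j|^2)^{-1/2}+O(h\delta_j)$ and $p_j=\psi(\xi_j)+O(h\delta_j)$. Substitute these into \eqref{eq:expand}, noting that $d^{-3/4}\le h\delta_j$ for large $d$. We obtain \eqref{eq:reduced} with
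\[
\cG_t(\xi)=G_t(\psi(\xi))+\Tr T_2/d,\qquad\cN_t(\xi)=\sqrt{1+|\xi|^2}\,\nabla G_t(\psi(\xi)).
\]
These functions have the stated properties, since $G_t(0)=\gamma$, $\nabla G_t(0)=\rho$ and $|\Tr T_2|\le2\sqrt d$. \qed

\end{document}
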